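# LINEAR PERTURBATIONS AND α-WELL-POSEDNESS OF NONCONVEX MINIMUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a linear perturbation can make a lower semicontinuous, bounded below function on a bounded closed convex set $K$ α-well-posed for some $\alpha>0$. Let $\Lambda(K)$ be the infimum of the Lipschitz constants of the strongly convex functions of modulus one on $K$. Perturbations of norm at most $\varepsilon$ suffice for every such objective if $\alpha\Lambda(K)<\varepsilon$, and do not if $\alpha\Lambda(K)>\varepsilon$. If $\Lambda(K)=+\infty$, there is an extended-real-valued objective for which every perturbation fails for every $\alpha>0$. In each Banach space with no equivalent norm whose modulus of convexity is of power type 2, this total failure occurs for a $C^2$ objective on a suitable compact convex set.

*Key words and phrases:* Minimum Problems, α-Well-Posedness, Variational Principles, Strong Convexity, Proximal Points.

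*Mathematics Subject Classification.* 49K40, 46B20, 90C26.

## 1. INTRODUCTION

Let $E$ be a real Banach space with dual $E^*$ and closed unit ball $B$, and let $K\subseteq E$ be bounded, closed and convex, with at least two points. Denote by $\mathcal F(K)$ the set of proper, lower semicontinuous, bounded below functions $h:K\to\mathbb R\cup\{+\infty\}$. For $p\in E^*$ put $h_p=h-p$ and consider the problem

$$(P)(p)\qquad\qquad \inf_{u\in K}h_p(u).$$

Del Prete, Lignola and Morgan [3, Section 4] introduced α-well-posedness for minimum problems, following a notion for variational inequalities [10] that comes from Fukushima's merit function [6]. It requires convergence of all sequences that are nearly optimal when each competitor is charged $\alpha/2$ times its squared distance. For $\alpha=0$ this is Tikhonov well-posedness [4]. For convex $h$ on a bounded set the value of $\alpha$ is immaterial. For nonconvex $h$, a positive $\alpha$ gives more: the proximal point method converges to the global minimum point from every point of the domain.

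By Stegall's variational principle [14], in a reflexive space $(P)(p)$ is 0-well-posed for a dense set of $p$. This suggests the following question.

*Can a linear perturbation always make the problem α-well-posed for some $\alpha>0$, and how large can $\alpha$ be?*

The answer is governed by the number $\Lambda(K)$ of Definition 2.2.

- For perturbations of norm at most $\varepsilon$, the supremum of the values of $\alpha$ that can be guaranteed for all $h\in\mathcal F(K)$ is exactly $\varepsilon/\Lambda(K)$ (Theorem 3.4). In a Hilbert space, $\Lambda(K)$ is the Chebyshev radius of $K$.
- If $\Lambda(K)<+\infty$, the successful perturbations are dense for every $h\in\mathcal F(K)$. Otherwise there is an $h\in\mathcal F(K)$ for which there are none (Theorem 4.1).
- The first alternative holds for all $K\subseteq E$ if and only if $E$ has an equivalent norm with modulus of convexity of power type 2. In every other space there is a counterexample with $K$ compact and $h$ of class $C^2$ (Theorem 5.3).

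The closest earlier work concerns quadratic growth at the minimum point, which is dual to Lipschitz smoothness of the conjugate function. Fabian [5] studied the spaces in which convex functions have Lipschitz smooth points, and our positive results use a standard argument from that circle of ideas. Recently Wang [15, Theorem 1.6] proved that every continuous convex function on a Banach space has a dense set of such points if and only if the space has martingale type 2. Martingale type and cotype are linked to renormings by Pisier's theorem [12].

These results do not decide our question, because α-well-posedness is strictly weaker than quadratic growth. Indeed, conjugation produces convex objectives, and in a reflexive space a convex objective on $K$ is α-well-posed for all $\alpha$ after an arbitrarily small perturbation. Our contribution is the negative half of each theorem, where one objective must have distinct proximal fixed points for all the perturbations at once. This yields the exact constant and a criterion for each individual set. It also implies the necessity of martingale type 2 in Wang's theorem (Remark 5.5).

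Section 2 collects definitions and known tools. Section 3 treats perturbations of given size, Section 4 arbitrary perturbations, and Section 5 smooth objectives.

## 2. DEFINITIONS AND BACKGROUND

**Definition 2.1.** [3] Let $\alpha\ge0$ and $h\in\mathcal F(K)$. A sequence $(u_n)_n$ in $K$ is *α-minimizing* if there are positive numbers $\varepsilon_n$ decreasing to $0$ such that

$$h(u_n)\le h(v)+\frac\alpha2\|u_n-v\|^2+\varepsilon_n\qquad\forall v\in K,\ \forall n.$$

We call $h$ *α-well-posed* if it has a unique minimum point and every α-minimizing sequence converges to it in norm.

This is the unparametric form of [3, Definitions 4.1 and 4.2]. We set

$$W_\alpha(h)=\{p\in E^*: h_p\text{ is α-well-posed}\},\qquad W(h)=\bigcup_{\alpha>0}W_\alpha(h).$$

Since $K$ is bounded, the family $\{(P)(p),\ p\in W_\alpha(h)\}$ is parametrically α-well-posed in the sense of [3].

A point $u\in K$ is an *α-minimum point* if $h(u)\le h(v)+\frac\alpha2\|u-v\|^2$ for all $v\in K$. It is then a β-minimum point for all $\beta\ge\alpha$, and the constant sequence $u$ is α-minimizing. So two distinct α-minimum points rule out α-well-posedness, even with respect to weak convergence.

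**Proposition 2.1.** *Let $h\in\mathcal F(K)$ and $\alpha\geq 0$.*

i) *If $h(v)\ge h(u_0)+\frac\eta2\|v-u_0\|^2$ on $K$ for some $u_0\in K$ and $\eta>\alpha$, then $h$ is α-well-posed.*

ii) *If $h$ is convex, it is α-well-posed if and only if it is 0-well-posed.*

iii) *Assume that $h$ is α-well-posed, that $h(u_1)<+\infty$, and that $u_{n+1}$ minimizes $h+\frac\alpha2\|\cdot-u_n\|^2$ on $K$ up to an error $\eta_n\geq0$, with $\sum\eta_n<+\infty$. Then $(u_n)_n$ converges to the minimum point.*

*Proof.* For i), take $v=u_0$ in Definition 2.1.

For ii), let $(u_n)_n$ be α-minimizing and test with $u_n+t(v-u_n)$, where $0<t\le1$. Convexity gives $h(u_n)\le h(v)+\frac\alpha2t(\operatorname{diam}K)^2+\varepsilon_n/t$. Taking $t=\sqrt{\varepsilon_n}$ for large $n$ shows that the sequence is minimizing. The converse is clear.

For iii), we have $h(u_{n+1})\le h(u_n)+\eta_n$, so $(h(u_n))_n$ converges. The inequality of Definition 2.1 holds with the error $h(u_n)-h(u_{n+1})+\eta_n$, which tends to $0$. □

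**Definition 2.2.** A real function $\psi$ on a set $Z\subseteq E$ is *strongly convex* if

$$\psi\Big(\frac{u+v}2\Big)\le\frac{\psi(u)+\psi(v)}2-\frac18\|u-v\|^2$$

whenever $u$, $v$ and $(u+v)/2$ belong to $Z$. We denote by $\Lambda(K)\in(0,+\infty]$ the infimum of the numbers $L$ for which $K$ carries an $L$-Lipschitz strongly convex function.

The quantity $\Lambda$ is translation invariant and increases with the set. Replacing $\psi$ by $s^2\psi(\cdot/s)$ shows that $\Lambda(sK)=s\Lambda(K)$ for $s>0$. Related constants govern the performance of mirror descent [13].

**Lemma 2.2.**

i) *If $\psi$ is $L$-Lipschitz and strongly convex on $K$, then for every $u\in K$ there is $j_u\in E^*$ with $\|j_u\|\le L$ and*

$$\psi(v)\ge\psi(u)+\langle j_u,v-u\rangle+\tfrac12\|v-u\|^2\qquad\forall v\in K.\tag{2.1}$$

ii) *If $0<L<\Lambda(K)$, some finite set $Z\subseteq K$ carries no $L$-Lipschitz strongly convex function.*

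*Proof.* i) The function $\psi$ is convex, and $\inf_{v\in K}(\psi(v)+L\|\cdot-v\|)$ is a convex $L$-Lipschitz extension of it to $E$. Let $j_u$ be a subgradient of this extension at $u$, and put $\Delta(v)=\psi(v)-\psi(u)-\langle j_u,v-u\rangle\ge0$. Then

$$\Delta(v)\ge2\Delta\Big(\frac{u+v}2\Big)+\frac14\|v-u\|^2,$$

and iteration gives (2.1).

ii) Fix $u_0\in K$. The Lipschitz and strong convexity inequalities define closed subsets of the compact product $\prod_{u\in K}[-L\|u-u_0\|,L\|u-u_0\|]$, and each involves at most three points. These subsets have empty intersection, so finitely many of them already do. Let $Z$ consist of $u_0$ and the points involved. □

We call $E$ *2-convexifiable* if it has an equivalent norm whose modulus of convexity satisfies $\delta(t)\ge ct^2$ for some $c>0$. The next lemma is a known type of result; see [2].

**Lemma 2.3.** *$E$ is 2-convexifiable if and only if $\Lambda(B)<+\infty$.*

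*Proof.* If a norm has modulus of convexity of power type 2, a suitable multiple of its square is strongly convex [2]. This function is Lipschitz on $B$.

Conversely, let $\psi$ be strongly convex and $L$-Lipschitz on $B$, with $L\ge1$. We may assume that $\psi$ is even and $\psi(0)=0$, so that $\psi(u)\ge\frac12\|u\|^2$. The set $C=\{\psi\le1/8\}$ lies between $(8L)^{-1}B$ and $\frac12B$, so it is the unit ball of an equivalent norm $|\cdot|$. For $u,v\in C$ put $m=(u+v)/2$ and $t=\|u-v\|^2/(4L)\le 1/4$. Then $\psi((1+t)m)\le\psi(m)+Lt/2\le1/8$. Hence $|m|\le(1+t)^{-1}\le1-t/2$. □

We use Stegall's principle in the following form ([14]; see also [11, Section 5]).

*Assume that every nonempty subset of $K$ has nonempty intersections of arbitrarily small diameter with open half-spaces. Then $W_0(h)$ is dense in $E^*$ for every $h\in\mathcal F(K)$.*

The assumption holds when $K$ is weakly compact. Extended-real-valued functions reduce to real-valued ones by truncation at a high level.

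The last tool is an exact penalization.

**Lemma 2.4.** *Let $S\subseteq K$ be nonempty and compact, let $h:S\to\mathbb R$ be $M$-Lipschitz, and let $\tilde h(v)=\min_{a\in S}(h(a)+M\|v-a\|)$. If $\|p\|+\alpha\operatorname{diam}K\le M$, every α-minimum point of $h_p$ on $S$ is an α-minimum point of $\tilde h_p$ on $K$.*

*Proof.* Let $y$ be such a point. The function $c(v)=-\langle p,v\rangle+\frac\alpha2\|v-y\|^2$ is $M$-Lipschitz on $K$, and $\tilde h=h$ on $S$. So, for $v\in K$,

$$\tilde h(v)+c(v)\ge\min_{a\in S}(h(a)+c(a))=\tilde h(y)+c(y).\qquad\square$$

## 3. α-WELL-POSEDNESS UNDER PERTURBATIONS OF GIVEN SIZE

We look for a finite set whose points are at least $r$ apart, and a function on it whose two lowest values stay within a prescribed multiple of $r^2$ under every admissible perturbation. Section 5 will need slightly more than separation.

**Definition 3.1.** Let $0<r\le1$ and $c\ge1$. A finite set $D\subseteq E$ is *$(r,c)$-aligned* if there are functionals $\ell_a\in E^*$, $a\in D$, of norm at most $c$, such that any two distinct points $a,b\in D$ satisfy

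$$\|a-b\|\ge\sqrt r/c\qquad\text{or}\qquad\big(\ell_a=\ell_b\ \text{ and }\ |\langle\ell_a,a-b\rangle|\ge r\big).$$

Distinct points of an $(r,1)$-aligned set are at distance at least $r$.

**Lemma 3.1.** *Let $Z\subseteq E$ be finite, with at least two points, and let $0<\theta<1$. For every sufficiently small $r>0$ there is an $(r,1)$-aligned set $D$, with $Z\subseteq D\subseteq\operatorname{conv}Z$, that has the following property. If $g:D\to\mathbb R$ and for each $x\in D$ there is $p_x\in E^*$ with*

$$g(y)\ge g(x)+\langle p_x,y-x\rangle+\frac{r^2}2\qquad\forall y\in D\setminus\{x\},\tag{3.1}$$

*then $g/\theta$ is strongly convex on $Z$.*

*Proof.* Consider the finitely many lines that contain at least two points of $Z$. On each of them choose a two-sided arithmetic progression whose step has norm $r$. Retain the terms that lie in $\operatorname{conv}Z$ and are at distance at least $\sqrt r$ from $Z$ and from all the other lines. Let $D$ consist of $Z$ and the retained terms.

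To the retained terms of each line assign one common unit functional norming its direction, and to the points of $Z$ assign $0$. Then $D$ is $(r,1)$-aligned for small $r$.

Let $u\ne v$ and $m=(u+v)/2$ belong to $Z$, and put $l=\|u-v\|/2$. Parametrize $[u,v]$ by arc length $t\in[-l,l]$, and let $-l=t_0<\dots<t_N=l$ correspond to the points of $D$ on it. Let $\kappa_i$ be the increase in slope at $t_i$ of the piecewise affine interpolant of $g$. By (3.1),

$$\kappa_i\ge\frac{r^2}2\Big(\frac1{t_{i+1}-t_i}+\frac1{t_i-t_{i-1}}\Big)>0\qquad(0<i<N).$$

In particular, $\kappa_i\ge r$ on the set $I_r$ of indices for which both adjacent gaps equal $r$. Writing the interpolant as an affine function plus $\sum\kappa_i(t-t_i)_+$, we obtain

$$\frac{g(u)+g(v)}2-g(m)=\frac12\sum_{0<i<N}\kappa_i(l-|t_i|)\ge\frac12\sum_{i\in I_r}r(l-|t_i|).$$

The points of $[u,v]$ within $\sqrt r$ of a fixed point, or of a different line, form an interval whose length tends to $0$ with $r$. So the last sum is a Riemann sum from which a bounded number of intervals of vanishing length have been omitted. The right-hand side does not depend on $g$, and it tends to

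$$\frac12\int_{-l}^l(l-|t|)\,dt=\frac18\|u-v\|^2.$$

Only finitely many pairs $u,v$ occur, so the claim follows. □

The next lemma solves an additive eigenvalue problem of the kind studied in nonlinear Perron–Frobenius theory [7]. We use the usual vanishing discount argument.

**Lemma 3.2.** *Let $D\subseteq E$ be finite, with at least two points, and let $L>0$. There are $\lambda\ge0$ and an $L$-Lipschitz function $g:D\to\mathbb R$ with $\min g=0$ such that*

$$\max_{\|p\|\le L}\ \min_{y\in D\setminus\{x\}}\big(g_p(y)-g_p(x)\big)=\lambda\qquad\forall x\in D.\tag{3.2}$$

*Proof.* Define $\Phi:\mathbb R^D\to\mathbb R^D$ by

$$(\Phi g)(x)=\max_{\|p\|\le L}\ \min_{y\ne x}\big(g(y)-\langle p,y-x\rangle\big).$$

The maximum is attained by weak* compactness. The map $\Phi$ is nonexpansive for the supremum norm, commutes with addition of constants, and preserves nonnegativity. So for $0<\gamma<1$ there is $g^\gamma\ge0$ with $g^\gamma=\gamma\Phi g^\gamma$. For $x\ne y$,

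$$g^\gamma(x)\le(\Phi g^\gamma)(x)\le g^\gamma(y)+L\|x-y\|,$$

so $g^\gamma$ is $L$-Lipschitz. Consequently $\Phi g^\gamma-g^\gamma=(\gamma^{-1}-1)g^\gamma$ is nonnegative, and its oscillation tends to $0$ as $\gamma\to1$.

Along some sequence $\gamma\to1$, the functions $g^\gamma-\min g^\gamma$ converge to an $L$-Lipschitz function $g$. Then $\Phi g-g$ is a nonnegative constant $\lambda$, which is (3.2). □

**Proposition 3.3.** *Let $\delta>0$ and $0<R<\delta\Lambda(K)$. There is a finite set $Z\subseteq K$ such that, for every sufficiently small $r>0$, there are an $(r,1)$-aligned set $D$ with $Z\subseteq D\subseteq\operatorname{conv}Z$ and an $R$-Lipschitz function $g:D\to\mathbb R$ with $\min g=0$ satisfying the following condition. For all $\|p\|\le R$ and all $x\in D$,*

$$\exists\,y\in D\setminus\{x\}\quad\text{such that}\quad g_p(y)\le g_p(x)+\frac\delta2r^2.\tag{3.3}$$

*Proof.* Put $L=R/\delta$ and choose $\theta\in(0,1)$ with $L/\theta<\Lambda(K)$. By Lemma 2.2, some finite set $Z\subseteq K$ carries no $(L/\theta)$-Lipschitz strongly convex function. It has at least two points. Take $D$ from Lemma 3.1, and take $\lambda$ and a function $g^0$ from Lemma 3.2.

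If $\lambda\ge r^2/2$, then (3.2) gives (3.1) for $g^0$. So $g^0/\theta$ is strongly convex and $(L/\theta)$-Lipschitz on $Z$, a contradiction. Hence $\lambda<r^2/2$, and (3.2) shows that $g=\delta g^0$ satisfies (3.3). □

**Theorem 3.4.** *Let $\alpha>0$ and $\varepsilon>0$.*

i) *If $\alpha\Lambda(K)<\varepsilon$, then for every $h\in\mathcal F(K)$ there is $p\in W_\alpha(h)$ with $\|p\|<\varepsilon$.*

ii) *If $\alpha\Lambda(K)>\varepsilon$, there is a Lipschitz function $h:K\to\mathbb R$ such that $h_p$ has two distinct α-minimum points whenever $\|p\|\le\varepsilon$.*

*Proof.* i) Choose $\eta>\alpha$ and an $L$-Lipschitz strongly convex function $\psi$ on $K$ with $\eta L<\varepsilon$.

We first check that Stegall's principle applies. Given a nonempty set $A\subseteq K$ and $\tau>0$, take $u\in A$ with $\psi(u)>\sup_A\psi-\tau$. By (2.1), the set $\{v\in A:\langle j_u,v-u\rangle>-\tau\}$ lies within distance $2\sqrt\tau$ of $u$, and it contains $u$.

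Hence there is $q\in E^*$ with $\|q\|<\varepsilon-\eta L$ such that $h-\eta\psi-q$ has a minimum point $u_0$. Put $p=q+\eta j_{u_0}$. Then $\|p\|<\varepsilon$, and (2.1) gives

$$h_p(v)\ge h_p(u_0)+\frac\eta2\|v-u_0\|^2\qquad\forall v\in K.$$

Proposition 2.1 i) applies.

ii) Take $D$ and $g$ from Proposition 3.3 with $\delta=\alpha$ and $R=\varepsilon$. Let $\|p\|\le\varepsilon$, let $x$ minimize $g_p$ on $D$, and take $y$ from (3.3). For $v\in D\setminus\{y\}$,

$$g_p(y)\le g_p(v)+\frac\alpha2r^2\le g_p(v)+\frac\alpha2\|y-v\|^2.$$

So $x$ and $y$ are α-minimum points of $g_p$ on $D$. Extend $g$ to $K$ by Lemma 2.4, with $M=\varepsilon+\alpha\operatorname{diam}K$. □

No assertion is made when $\alpha\Lambda(K)=\varepsilon$. The constant can be computed from the inequality

$$\langle j_u-j_v,u-v\rangle\ge\|u-v\|^2,\tag{3.4}$$

which follows from (2.1).

**Example 3.1.** In a Hilbert space, $\Lambda(K)$ is the Chebyshev radius $\inf_{c\in E}\sup_{u\in K}\|u-c\|$. The functions $\frac12\|\cdot-c\|^2$ give the upper bound. Conversely, for an $L$-Lipschitz strongly convex $\psi$, (3.4) shows that $j_u\mapsto u$ is a well-defined 1-Lipschitz map. By Kirszbraun's theorem [9] it extends to a 1-Lipschitz map defined also at $0$. Its value $c$ there satisfies $\|u-c\|\le\|j_u\|\le L$ for all $u\in K$.

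**Example 3.2.** For the unit ball of $\ell_q^n$, $2\le q\le\infty$, we have $\Lambda=n^{1-2/q}$. The function $\frac12\|\cdot\|_2^2$ gives the upper bound. For the lower bound, let $u$ range over the points with coordinates $\pm n^{-1/q}$. Apply (3.4) to the pairs that differ only in the $i$-th coordinate. This shows that the mean of $(j_u)_iu_i$ is at least $n^{-2/q}$. Summing over $i$ gives $L\ge n^{1-2/q}$. So the threshold on this ball is $\alpha=\varepsilon\,n^{2/q-1}$.

## 4. α-WELL-POSEDNESS UNDER ARBITRARY LINEAR PERTURBATIONS

The objective in Theorem 3.4 ii) depends on $\alpha$ and $\varepsilon$. When $\Lambda(K)=+\infty$, both dependences can be removed.

**Theorem 4.1.** *The following conditions are equivalent:*

i) *$\Lambda(K)<+\infty$;*

ii) *$W(h)$ is dense in $E^*$ for every $h\in\mathcal F(K)$;*

iii) *$W(h)$ is nonempty for every $h\in\mathcal F(K)$;*

iv) *$W(h)$ is dense in $E^*$ for every Lipschitz function $h:K\to\mathbb R$.*

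*If they fail, there is $h\in\mathcal F(K)$ with compact domain such that $h_p$ has two distinct α-minimum points for all $p\in E^*$ and all $\alpha>0$. There is also a Lipschitz function with this property for all $\|p\|\le1$ and all $\alpha>0$.*

*Proof.* Theorem 3.4 i), applied to each $h_p$, shows that i) implies ii). Clearly ii) implies iii) and iv). It remains to construct the two functions when $\Lambda(K)=+\infty$.

Assume $0\in K$ and put $d=\operatorname{diam}K$. Let $R_n=n$ for the first function and $R_n=1$ for the second. Inductively, choose $s_n>0$ with

$$R_ns_n\le2^{-n},\qquad s_nd\le2^{k-n-1}r_k\quad(k<n).$$

Then apply Proposition 3.3 to $s_nK$, with $R=R_n$ and $\delta=1/n$, to obtain $r_n\le 1$, $D_n$ and $g_n$. We have $\sum_{n>k}\operatorname{diam}D_n\le r_k/2$. In particular $(r_n)_n$ decreases.

The set $S=\{\sum_na_n:a_n\in D_n\}$ is compact. It lies in $K$ because $0\in K$ and $\sum s_n\le1$. If the expansions $u=\sum a_n$ and $v=\sum b_n$ first differ at the index $k$, then

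$$\|u-v\|\ge\tfrac12\|a_k-b_k\|\ge r_k/2.\tag{4.1}$$

So expansions are unique. Since $0\le g_n\le2^{-n}d$, the formula

$$h\Big(\sum_na_n\Big)=\sum_ng_n(a_n)$$

defines a continuous function on $S$. Put $h=+\infty$ on $K\setminus S$.

Let $\alpha>0$, and let $p$ and $n$ satisfy $n\ge4/\alpha$ and $\|p\|\le R_n$. For each $k$ choose a minimum point $x_k$ of $(g_k)_p$. Then $x=\sum x_k$ minimizes $h_p$. Replace $x_n$ by the point given by (3.3). This produces $y\in S\setminus\{x\}$ with

$$h_p(y)\le\min h_p+\frac{r_n^2}{2n}.$$

Let $v\in S$. If $v$ has the same first $n$ terms as $y$, then $h_p(v)\ge h_p(y)$, because all later terms of $y$ are optimal. Otherwise (4.1) gives

$$\frac\alpha2\|v-y\|^2\ge\frac\alpha8r_n^2\ge\frac{r_n^2}{2n}.$$

Thus $x$ and $y$ are α-minimum points. When $R_n=n$, this covers every $p$ and every $\alpha>0$.

When $R_n=1$, it covers every $\|p\|\le1$. In this case, with the notation of (4.1),

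$$|h(u)-h(v)|\le\|a_k-b_k\|+r_k/2\le3\|u-v\|.$$

Lemma 2.4 with $M=3+d$ gives a Lipschitz extension with the required property for $\alpha\le1$, and hence for all $\alpha>0$. □

**Example 4.1.** The set $W(h)$ can be meagre even for $K=[0,1]$. Let $(\rho_n)_n$ be dense in $\mathbb R$, with $|\rho_n|\le n$. Put

$$h\Big(\sum\epsilon_n4^{-n}\Big)=\sum\epsilon_n\rho_n4^{-n}\qquad(\epsilon_n\in\{0,1\}),$$

and $h=+\infty$ elsewhere. For a residual set of $p$, we have $|p-\rho_n|<8^{-n}$ infinitely often. For such $n$, changing the $n$-th digit of a minimum point of $h_p$ costs at most $32^{-n}$. Points that differ in one of their first $n$ digits are at least $\frac23 4^{-n}$ apart. The preceding argument therefore gives two α-minimum points for every $\alpha>0$.

## 5. α-WELL-POSEDNESS FOR SMOOTH OBJECTIVES

We now let the constraint set vary and construct smooth counterexamples.

If $E$ is not 2-convexifiable, Lemmas 2.3 and 2.2 ii) provide, for each integer $L\geq1$, a finite subset of $B$ carrying no $L$-Lipschitz strongly convex function. The closed span $E_1$ of these sets is separable, and $\Lambda(B\cap E_1)=+\infty$.

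The first lemma replaces the function in Proposition 3.3 by its graph.

**Lemma 5.1.** *Let $E_1$ be as above, let $e\in E_1$ be a unit vector, and let $s,\delta,R>0$. There is a finite-dimensional subspace $F\subseteq E_1$ such that, for every sufficiently small $r>0$, some $(r,2)$-aligned set $D\subseteq F\cap sB$ with at least two points has the following property. Whenever $0<\|p\|\le R\langle p,e\rangle$ and $x\in D$, there is $y\in D\setminus\{x\}$ with*

$$\langle p,y\rangle\ge\langle p,x\rangle-\delta\|p\|r^2.$$

*Proof.* Choose $e^*\in E^*$ with $\|e^*\|=\langle e^*,e\rangle=1$. Put $\pi u=u-\langle e^*,u\rangle e$ and $G=E_1\cap\ker e^*$. Then $\|\pi\|\le2$.

If $\psi$ were Lipschitz and strongly convex on $B\cap G$, then $8\psi(\pi u/2)+\langle e^*,u\rangle^2$ would be Lipschitz and strongly convex on $B\cap E_1$, since $\|z\|^2\le2\|\pi z\|^2+2\langle e^*,z\rangle^2$. Hence $\Lambda(B\cap G)=+\infty$.

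Put $\sigma=s/(1+2R)$ and apply Proposition 3.3 to $\sigma B\cap G$, obtaining $Z$, $D'$ and $g$. Let

$$F=\operatorname{span}(Z\cup\{e\}),\qquad D=\{a-g(a)e:a\in D'\}.$$

Since $0\le g\le2R\sigma$, we have $D\subseteq sB$. The map $\pi$ sends $D$ bijectively onto $D'$, so the functionals $\ell_a\circ\pi$ show that $D$ is $(r,2)$-aligned. Finally, with $\tau=\langle p,e\rangle$,

$$\langle p,a-g(a)e\rangle=-\tau\,g_{p/\tau}(a).$$

As $\|p/\tau\|\le R$ and $0<\tau\le\|p\|$, the conclusion follows from (3.3). □

Alignment lets us separate the points by smooth barriers, with bounds independent of the dimension. No smoothness of the norm is needed.

**Lemma 5.2.** *There is an absolute constant $C$ with the following property. Let $F\subseteq E$ be a finite-dimensional subspace, let $r>0$ be sufficiently small depending only on $F$, and let $S\subseteq F$ be $(r,2)$-aligned. Then there are closed neighbourhoods $U_a$ of the points $a\in S$ and a $C^\infty$ function $w:E\to[0,1]$ such that:*

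i) *the sets $U_a$ are at mutual distance at least $r/4$;*

ii) *$w=0$ near $S$, and $w=1$ outside $\bigcup_aU_a$;*

iii) *$\|w'\|\le C/r$ and $\|w''\|\le C/r^2$ on $E$.*

*Proof.* By the Hahn–Banach theorem there is a linear map $T$ from $E$ into a Euclidean space, with $\|T\|\le1$ and $|Tu|\ge\mu\|u\|$ on $F$ for some $\mu>0$. Assume $\sqrt r\le2\mu/3$, and put

$$Q_a(u)=\langle\ell_a,u-a\rangle^2+|T(u-a)|^2,\qquad U_a=\{Q_a\le r^2/16\}.$$

Let $u\in U_a$ and $v\in U_b$ with $a\ne b$. In the first alternative of Definition 3.1,

$$\|u-v\|\ge|T(u-v)|\ge\mu\sqrt r/2-r/2\ge r/4.$$

In the second, $2\|u-v\|\ge|\langle\ell_a,u-v\rangle|\ge r/2$. This proves i).

Fix a $C^\infty$ function $\beta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/32]$ and $0$ on $[1/16,+\infty)$. Put

$$w=1-\sum_{a\in S}\beta(Q_a/r^2).$$

The summands have disjoint supports, and on $U_a$ we have $\|Q_a'\|\le2r$ and $\|Q_a''\|\le10$. This gives ii) and iii). □

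**Theorem 5.3.** *If $E$ is 2-convexifiable, then $W(h)$ is dense in $E^*$ for every bounded closed convex set $K\subseteq E$ and every $h\in\mathcal F(K)$.*

*If $E$ is not 2-convexifiable, there are a compact convex set $K\subseteq E$ and a function $h\in C^2(E)$, with $h$, $h'$ and $h''$ bounded, such that $h_p$ has two distinct α-minimum points on $K$ for every $p\in E^*$ and every $\alpha>0$.*

*Proof.* The first statement follows from Lemma 2.3 and Theorem 4.1, since $K$ lies in a multiple of $B$. For the second, let $(e_n)_n$ be a dense sequence in the unit sphere of $E_1$.

*Construction.* Start with $S_0=\{0\}$ and $s_1=1$. Suppose that $S_{n-1}\subseteq E_1$ is finite and that its points are at least $4s_n$ apart. Apply Lemma 5.1 with $e=e_n$, $s=s_n$, $\delta=4^{-n}$ and $R=n$. For small $r_n\le 1$ it gives a set $D_n$. Put $S_n=S_{n-1}+D_n$.

Different translates of $D_n$ in this sum are at least $2s_n$ apart. So $S_n$ is $(r_n,2)$-aligned when $r_n$ is small, with $\ell_{c+a}=\ell_a$ for $c\in S_{n-1}$ and $a\in D_n$. Moreover, $S_n$ lies in a finite-dimensional subspace that does not depend on $r_n$. We can therefore fix $r_n$ so small that Lemma 5.2 applies to $S_n$, giving $w_n$ and $U_a^n$.

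Finally, choose $0<s_{n+1}\le s_n/2$ so that the points of $S_n$ are at least $4s_{n+1}$ apart and

$$a+2s_{n+1}B\subseteq U_a^n\cap\{w_n=0\}\qquad\forall a\in S_n.\tag{5.1}$$

Define

$$S=\Big\{\sum_na_n:a_n\in D_n\Big\},\qquad K=\overline{\operatorname{conv}}\,S,\qquad h=\sum_n2^{-n}r_n^2w_n.$$

The set $S$ is compact, hence so is $K$. By Lemma 5.2 iii), $h$ is of class $C^2$ and is bounded together with its first two derivatives. We have $h\ge0$, and $h=0$ on $S$ by (5.1).

*The two α-minimum points.* Fix $p\in E^*$ and $\alpha>0$. If $p$ vanishes on $E_1$, all points of $S$ minimize $h_p$ on $K$, and $S$ is not a singleton. Otherwise, by the density of $(e_n)_n$, we can choose $n$ such that

$$\|p\|\le n\langle p,e_n\rangle,\qquad 4^{-n}\|p\|\le\min\{2^{-n},\alpha/32\}.\tag{5.2}$$

Let $x_k$ maximize $p$ on $D_k$. Then $x=\sum x_k$ maximizes $p$ on $K$. On $K$, the function

$$\varphi(v)=h(v)+\langle p,x-v\rangle$$

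differs from $h_p$ by a constant, and it satisfies $\varphi\ge h\ge0$ and $\varphi(x)=0$. So $x$ is a minimum point.

Replace $x_n$ by the point $y_n\ne x_n$ given by Lemma 5.1. This produces $y\in S$ with

$$\varphi(y)\le\theta:=4^{-n}\|p\|r_n^2.$$

By (5.1), $x\in U_a^n$ and $y\in U_b^n$, where $a=x_1+\dots+x_n$ and $b=a-x_n+y_n\ne a$. Let $z$ minimize $\varphi$ on the compact set $K\cap U_b^n$. Then $z\ne x$ and $\varphi(z)\le\theta$. For $v\in K$ there are three cases.

- If $v\in U_b^n$, then $\varphi(v)\ge\varphi(z)$.
- If $v\in U_c^n$ with $c\ne b$, then $\varphi(v)+\frac\alpha2\|v-z\|^2\ge\alpha r_n^2/32\ge\theta$, by (5.2).
- If $v$ lies in none of the sets $U_c^n$, then $\varphi(v)\ge h(v)\ge2^{-n}r_n^2\ge\theta$, again by (5.2).

Hence $z$ is a second α-minimum point. □

**Corollary 5.4.** *Let $E$ be an infinite-dimensional space $L^q(\mu)$, $1\le q\le\infty$. Then $W(h)$ is nonempty for every compact convex $K\subseteq E$ and every $h\in C^2(E)$ if and only if $1<q\le2$.*

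*Proof.* For $1<q\le2$, the modulus of convexity is of power type 2 [8]. For $q=1$, the space is not reflexive, so it is not 2-convexifiable. For $q>2$, it contains every $\ell_q^n$ isometrically, so $\Lambda(B)=+\infty$ by Example 3.2. Apply Lemma 2.3 and Theorem 5.3. □

In the counterexample of Theorem 5.3, Stegall's principle still makes $h_p$ Tikhonov well-posed for a dense set of $p$. For each such $p$ and every step size, the proximal point method on $K$ has a fixed point that is not a global minimum point.

**Remark 5.5.** Let $K$ be compact, let $h\in\mathcal F(K)$, and put $h^*(p)=-\min_Kh_p$. Suppose that $h^*$ is Lipschitz smooth at $p$. As $h^*$ is Lipschitz, this means that for some $u_0\in E^{**}$ and $c>0$,

$$h^*(p+q)\le h^*(p)+\langle q,u_0\rangle+c\|q\|^2\qquad\forall q\in E^*.$$

For $v\in K$ it follows that

$$h_p(v)-\min_Kh_p\ge\sup_q\big(\langle q,v-u_0\rangle-c\|q\|^2\big)=\frac{\|v-u_0\|^2}{4c}.$$

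So $u_0$ is the minimum point, and $p\in W(h)$ by Proposition 2.1 i). This has two consequences.

First, in finite dimensions Alexandrov's theorem [1] shows that $W(h)$ has full Lebesgue measure, although by Example 4.1 it may be meagre.

Second, when $E=Y^*$, the same computation works with $p,q\in Y$. If $Y$ does not have martingale type 2, then $Y^*$ is not 2-convexifiable [12]. Theorem 5.3 then gives a Lipschitz convex function $h^*|_Y$ with no Lipschitz smooth point. This recovers the necessity part of [15, Theorem 1.6].

## REFERENCES

[1] A.D. ALEXANDROV, Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it, *Leningrad State Univ. Annals, Math. Ser.*, **6** (1939), 3–35.

[2] J.M. BORWEIN, A.J. GUIRAO, P. HÁJEK AND J. VANDERWERFF, Uniformly convex functions on Banach spaces, *Proc. Amer. Math. Soc.*, **137** (2009), 1081–1091.

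[3] I. DEL PRETE, M.B. LIGNOLA AND J. MORGAN, New concepts of well-posedness for optimization problems with variational inequality constraints, *J. Inequal. Pure Appl. Math.*, **4**(1), Article 5.

[4] A.L. DONTCHEV AND T. ZOLEZZI, *Well-Posed Optimization Problems*, Lecture Notes in Math. 1543, Springer, 1993.

[5] M. FABIAN, Lipschitz smooth points of convex functions and isomorphic characterizations of Hilbert spaces, *Proc. London Math. Soc.*, **51** (1985), 113–126.

[6] M. FUKUSHIMA, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Programming*, **53** (1992), 99–110.

[7] S. GAUBERT AND J. GUNAWARDENA, The Perron–Frobenius theorem for homogeneous, monotone functions, *Trans. Amer. Math. Soc.*, **356** (2004), 4931–4950.

[8] O. HANNER, On the uniform convexity of $L^p$ and $l^p$, *Ark. Mat.*, **3** (1956), 239–244.

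[9] M.D. KIRSZBRAUN, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.*, **22** (1934), 77–108.

[10] M.B. LIGNOLA AND J. MORGAN, Approximate solutions and α-well-posedness for variational inequalities and Nash equilibria, in *Decision and Control in Management Science*, Kluwer, 2002, 367–378.

[11] R.R. PHELPS, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer, 1993.

[12] G. PISIER, Martingales with values in uniformly convex spaces, *Israel J. Math.*, **20** (1975), 326–350.

[13] N. SREBRO, K. SRIDHARAN AND A. TEWARI, On the universality of online mirror descent, *Advances in Neural Information Processing Systems*, **24** (2011).

[14] C. STEGALL, Optimization of functions on certain subsets of Banach spaces, *Math. Ann.*, **236** (1978), 171–176.

[15] Z. WANG, Second-order differentiability of convex functions in infinite dimensions, arXiv:2612.00623 (2026).
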